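# A Complete-Information Form for Two-Player Games in Pure Quantum Environments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dahl and Landsburg showed that when players share an entangled state, a game of private information is no longer equivalent to its usual normal form. We ask whether some other game of complete information can replace it. For two players sharing a finite-dimensional pure state, the answer is yes. We let the players choose their own signals and bet on each other's choices. With unlimited stakes, one game has the same equilibrium behavior and payoffs as the original in every such state. With a fixed stake the game is finite. Its equilibria then correspond one-to-one to those of the original whenever the stake is large compared with the ratio of the extreme Schmidt coefficients, and approximately in all states.

It follows that the set of pure-state quantum equilibria of a bimatrix game need not be closed, and that their best payoff cannot be computed to within a certain absolute constant. By contrast, we show that this set is the convex hull of the Nash equilibria in every two-by-two game, and is the whole polytope of correlated equilibria in every finite game with three or more players.

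## 1. Introduction.

Classically, private information can be modeled away. One replaces a game $\mathbf G$ by the game $\mathbf G^\#$ whose strategies are contingent plans, and Kuhn's theorem ([K]) guarantees that nothing is lost. Dahl and Landsburg ([DL], Theorem 7.4) showed that this fails when the players share an entangled state $\xi$. Players who choose their measurements after seeing their signals can earn payoffs that no distribution over contingent plans can deliver.

That rules out $\mathbf G^\#$, but leaves a question:

> Is there some other game of complete information, built from $\mathbf G$ alone, that has the same equilibria as $\mathbf G$ in every quantum environment $\xi$?

One might expect not. In a game of complete information each player makes only one measurement, so there is no Bell inequality to violate. Moreover, every quantum equilibrium of such a game is a correlated equilibrium ([A], [Le]).

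Nevertheless, for two players and finite-dimensional pure states, the answer is yes (Theorem 4.3). The game that serves exactly for all such states has countably many strategies. A finite version serves exactly for all states whose Schmidt coefficients have bounded ratio, which includes the maximally entangled states of every dimension. The finite version also serves approximately for all pure states, with an error independent of the state (Theorem 4.4). We do not know whether one finite game can serve exactly for all of them.

This bears on another matter raised in [DL], namely which correlated equilibria are quantum equilibria. The closest earlier work on it is by Deckelbaum ([D]). He exhibited one correlated equilibrium of one two-by-two game that no pure state sustains. He asked about the complexity of pure-state equilibria, and about what can be done with maximally entangled states alone. Wei and Zhang ([WZ]) gave a test for whether a given state and measurement form an equilibrium. Letting the pure state vary, we prove the following for finite games of complete information.

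- In two-by-two games, the quantum equilibria are exactly the mixtures of Nash equilibria.
- This fails for two-by-three games. With maximally entangled states it remains true whenever one of the two players has two strategies, and fails for three-by-three games.
- In larger two-player games, the set of quantum equilibria need not be closed, and approximating the best equilibrium payoff is undecidable.
- With three or more players, every correlated equilibrium is a quantum equilibrium.

Using a guessing game to make a player randomize is an old device; see for example [DGP]. It has quantum precedents too. Deckelbaum adds a player who is paid to act as Nature in an extensive-form game. Closest to our construction is that of Wang, Scarpa and Winter ([WSW]). They let one player of a nonlocal game choose her own question while her opponent, who keeps his private signal, tries to guess it. Their Theorem 3 produces an equilibrium with a separable state when the original game can be won with certainty. As they point out, without that assumption the player may prefer to switch her question and answer.

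Our main new step is a choice of bets that cancels this temptation exactly, for arbitrary payoffs and every equilibrium. We also show that at high enough stakes the bets create no additional equilibria. For the general theory of quantum equilibria with private information, see [AFRSW] and [AMP].

The paper is arranged as follows.

Section 2 describes the construction informally, and Section 3 fixes notation.

Section 4 defines the new game and states the main theorems. Section 5 proves them, apart from one estimate that is left to the appendix.

Section 6 treats the set of quantum equilibria of a bimatrix game. Section 7 treats mixed states and additional players.

Section 8 contains three examples.

## 2. Cats and Dogs Without a Questioner.

This section is only motivation.

In the cats-and-dogs game of [DL], each player is asked at random about cats or about dogs. They win by giving different answers if both are asked about cats, and the same answer otherwise. Classical players win at most $3/4$ of the time. With a pair of entangled coins they can win with probability $\cos^2(\pi/8)\approx .85$.

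Now dismiss the questioner, and let each player announce both a question and an answer. This is a game of complete information, but a useless one, since both players will announce "dogs, yes".

So give each player three *roles*: answering about cats, answering about dogs, and betting. A bettor names one of the three roles and wins money from the opponent if the opponent has chosen it. The odds are fair against a uniform choice.

Suppose Player One lets her role depend on her coin. Because the coins are in a pure state, anything she learns from hers is correlated with something Player Two can learn from his. He therefore has a profitable bet. At high stakes she can only afford to choose her role with a fair private die, and the die then does the questioner's job.

It is less obvious that she is willing to roll the die. In a general game some questions are more lucrative than others, and her coin may tell her which. Player Two must tilt his bets, according to his own coin, so as to cancel this advantage against every measurement she might make. We will see that there is exactly one way to do so.

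## 3. Environments and Measurements.

**Definition 3.1.** A *quantum environment* is a unit vector $\xi$ in a tensor product of two finite-dimensional complex Hilbert spaces. Write its Schmidt decomposition as $\xi=\sum_{j=1}^d\lambda_j\,e_j\otimes f_j$, with all $\lambda_j>0$. Put
$$D=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \kappa=\kappa(\xi)=\lambda_{\max}/\lambda_{\min}.$$
We call $\xi$ *maximally entangled* if $\kappa=1$.

A *measurement* with values in a set $S$ is a family $(A_s)_{s\in S}$ of positive semidefinite $d\times d$ matrices, finitely many of them nonzero, with sum $I$. Nothing is lost by working in dimension $d$, since compressing to the span of the $e_j$ or the $f_j$ changes no probabilities.

We represent Player Two's operators by their transposes. Measurements $A$ and $B$ then give the outcome $(s,t)$ with probability $\langle A_s,B_t\rangle$, where
$$\langle X,Z\rangle=\operatorname{tr}(XDZD).$$
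This form is symmetric, and $\langle I,I\rangle=1$. For $X,Z\ge0$ it equals $\|X^{1/2}DZ^{1/2}\|_2^2$, so it is nonnegative and vanishes exactly when $XDZ=0$. Here and below, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms.

**Definition 3.2.** Let $\mathbf H$ be a two-player game of complete information. In the game $\mathbf H(\xi)$, each player chooses a measurement with values in his or her strategy set and receives the resulting expected payoff.

For finite $\mathbf H$, let $\mathrm{QE}(\mathbf H)$ be the set of outcome distributions of Nash equilibria of $\mathbf H(\xi)$, as $\xi$ ranges over all environments. We call its elements *quantum equilibria*. Let $\mathrm{CE}(\mathbf H)$ be the set of correlated equilibria, and $\mathrm{NH}(\mathbf H)$ the convex hull of the Nash equilibrium distributions.

**Remark 3.3.** When $d=1$, $\mathbf H(\xi)$ is the ordinary game of mixed strategies. When $d=2$ and there are two strategies, our measurements are the mixtures of the strategies used in [DL], namely transforming and observing the coin, or ignoring it.

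**Observation 3.4.** $\mathrm{NH}(\mathbf H)\subseteq\mathrm{QE}(\mathbf H)\subseteq\mathrm{CE}(\mathbf H)$.

For the first inclusion, mix Nash equilibria with weights $\lambda_j^2$ by using diagonal measurements whose $j$th entries form the $j$th equilibrium. Only the diagonal entries of a deviation affect its payoff, so no deviation gains. The second inclusion holds because applying a function to the outcome of a measurement gives another measurement.

**Definition 3.5.** A *game of private information* $\mathbf G$ has signals $x,y\in\{1,\dots,n\}$ with joint distribution $\nu$, actions $a,b\in\{1,\dots,k\}$, and payoffs $P_i(x,y,a,b)$ for $i=1,2$. Unequal signal or action sets can be accommodated by adding null signals and duplicate actions.

As in [DL], $\mathbf G(\xi)^\#$ is the game of *behavioral strategies*. Player One chooses a measurement $(A^x_a)_a$ for each $x$, and Player Two chooses a measurement $(B^y_b)_b$ for each $y$. Player $i$ receives
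$$\sum_{x,y,a,b}\nu(x,y)\,P_i(x,y,a,b)\,\langle A^x_a,B^y_b\rangle .$$

We will use the standard description of optimal measurements, due to Holevo ([H]) and to Yuen, Kennedy and Lax ([YKL]).

**Lemma 3.6.** *Let $(R_s)$ be a finite family of Hermitian matrices. Then*
$$\max_A\sum_s\langle A_s,R_s\rangle=\min\{\langle I,Y\rangle: Y\ge R_s\text{ for all }s\}.$$
*A measurement $A$ attains the maximum if and only if there is a Hermitian $Y$ with*
$$Y\ge R_s\quad\text{and}\quad (Y-R_s)DA_s=0\quad\text{for all }s.\tag{3.6.1}$$
*In that case $Y=\sum_sR_sDA_sD^{-1}$, and so $\|Y\|\le\kappa\sum_s\|R_s\|$.*

**Proof.** The first statement is semidefinite programming duality for the matrices $DR_sD$. Both programs are strictly feasible, so both optima are attained. The gap between the two objectives is $\sum_s\langle A_s,Y-R_s\rangle$, a sum of nonnegative terms, and this gives (3.6.1). Summing the equations in (3.6.1) gives the formula for $Y$. ∎

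## 4. The Game with Side Bets.

Fix a game of private information $\mathbf G$. Put $N=n+1$, and call the numbers $0,1,\dots,n$ *roles*.

**Definition 4.1.** For $M>0$, the game of complete information $\mathbf G^\flat_M$ gives each player the following $m=nk+N$ strategies:

- a *play* $(x,a)$ for each signal $x$ and action $a$, which has role $x$;
- a *bet* $(0,r)$ for each role $r$, which has role $0$.

Player $i$ receives a base payoff $h_i$. It is zero if either player bets, and otherwise
$$h_i\big((x,a),(y,b)\big)=N^2\,\nu(x,y)\,P_i(x,y,a,b).$$
In addition, a player who chooses $(0,r)$ receives $M(1-1/N)$ from the opponent if the opponent's role is $r$, and pays the opponent $M/N$ if it is not.

The game $\mathbf G^\flat_\infty$ is the same, except that a bettor also chooses the stake $M$ of his own bet, which may be any positive integer.

We write $c$ for the largest absolute value taken by $h_1$ and $h_2$.

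**Definition 4.2.** Given a measurement $A$ with values in these strategies, let $A[r]$ be the sum of the $A_s$ over the strategies $s$ of role $r$. Call $A$ *fair* if $A[r]=I/N$ for every $r$. The *behavior* of a fair measurement is the behavioral strategy $A^x_a=NA_{x,a}$.

Against a fair measurement, every way of betting has expected value zero. Hence a pair of fair measurements earns the same payoffs that its behavior earns in $\mathbf G(\xi)^\#$.

**Theorem 4.3.** *Let $\mathbf G$ be a two-player game of private information, and let $\xi$ be any quantum environment.*

*a) Every equilibrium of $\mathbf G^\flat_\infty(\xi)$ is fair. The behaviors of these equilibria are exactly the equilibria of $\mathbf G(\xi)^\#$.*

*b) Suppose $M>2cmN^2\kappa(\xi)$. Then every equilibrium of $\mathbf G^\flat_M(\xi)$ is fair. Passing to behavior is a payoff-preserving bijection from the equilibria of $\mathbf G^\flat_M(\xi)$ to those of $\mathbf G(\xi)^\#$.*

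The threshold in (b) does not involve the dimension. If we tolerate a small error, $\kappa$ disappears as well. As usual, an *$\varepsilon$-equilibrium* is a strategy pair from which no deviation gains more than $\varepsilon$.

**Theorem 4.4.** *Let $0<M<\infty$ and $\varepsilon=96c^2N^2/M$. The following hold in every quantum environment $\xi$.*

*a) The payoffs of any equilibrium of $\mathbf G^\flat_M(\xi)$ are within $\varepsilon$ of those of some $\varepsilon$-equilibrium of $\mathbf G(\xi)^\#$.*

*b) Every equilibrium of $\mathbf G(\xi)^\#$ is the behavior of a fair $\varepsilon$-equilibrium of $\mathbf G^\flat_M(\xi)$.*

**Remark 4.5.** There is no conflict with [DL]. A strategy in $\mathbf G^\#$ specifies an action for every signal, so a measurement with values in such strategies must produce all these actions at once. A play in $\mathbf G^\flat_M$ specifies an action for only one signal.

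## 5. Proofs of the Main Theorems.

**Notation 5.1.** Write $h_i(A,B)$ for the expected base payoff. The payoffs in $\mathbf G^\flat_M(\xi)$ are $h_1+M\Phi$ and $h_2-M\Phi$, where
$$\Phi(A,B)=\sum_r\langle A_{0,r},\,B[r]-I/N\rangle-\sum_r\langle A[r]-I/N,\,B_{0,r}\rangle .$$

Given $B$, put $R_s=\sum_th_1(s,t)B_t$. Then $\|R_s\|\le c$, and $R_s=0$ when $s$ is a bet. The $R_s$ do not depend on the operators $B_{0,r}$.

If $B$ is fair, Player One's payoff from an arbitrary measurement $C$ is
$$\sum_s\langle C_s,\;R_s-MF_{r(s)}\rangle,\qquad\text{where } F_r=B_{0,r}-I/N^2.\tag{5.1.1}$$
Here $r(s)$ is the role of $s$. Note that $\sum_rF_r=0$.

We first determine the fair equilibria. An equilibrium $(A^x_a),(B^y_b)$ of $\mathbf G(\xi)^\#$ determines operators $A_{x,a}=A^x_a/N$ and $B_{y,b}=B^y_b/N$, and hence the $R_s$. For each $x$, the measurement $A^x$ maximizes $\sum_a\langle A^x_a,R_{x,a}\rangle$. Let $Y_x$ be the matrix that Lemma 3.6 assigns to this problem, and put
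$$Y_0=0,\qquad \overline Y=\frac1N\sum_{r=0}^nY_r .$$

**Proposition 5.2.** *Let $0<M<\infty$. A pair $(A,B)$ of fair measurements is an equilibrium of $\mathbf G^\flat_M(\xi)$ if and only if its behavior is an equilibrium of $\mathbf G(\xi)^\#$, Player Two's bets are*
$$B_{0,r}=\frac{I}{N^2}+\frac{Y_r-\overline Y}{M},\tag{5.2.1}$$
*and Player One's bets satisfy the same formula with the players exchanged.*

*If $M\ge2ckN^2\kappa$, every equilibrium of $\mathbf G(\xi)^\#$ is the behavior of such a pair.*

**Proof.** Suppose the conditions hold. By (5.1.1), Player One faces the operators
$$\widetilde R_s=R_s-Y_{r(s)}+\overline Y.$$
The difference $\overline Y-\widetilde R_s=Y_{r(s)}-R_s$ is positive semidefinite and annihilates $DA_s$. For a play this is (3.6.1), and for a bet the difference is zero. By Lemma 3.6, $A$ is a best reply. The same argument applies to $B$.

Conversely, let $(A,B)$ be a fair equilibrium. Every behavioral strategy is the behavior of a fair measurement, so the behavior of $(A,B)$ is an equilibrium of $\mathbf G(\xi)^\#$. Lemma 3.6, applied to (5.1.1), gives a $Y$ such that
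$$(Y+MF_{r(s)}-R_s)DA_s=0\quad\text{for all }s.$$
Sum over the strategies of role $r$ and multiply on the right by $ND^{-1}$. This gives
$$Y+MF_r=N\sum_{r(s)=r}R_sDA_sD^{-1}=Y_r .$$
Averaging over $r$ gives $Y=\overline Y$, and (5.2.1) follows.

Finally, start from any equilibrium of $\mathbf G(\xi)^\#$. The matrices (5.2.1) sum to $I/N$. Since $\|Y_r\|\le ck\kappa$, they are positive semidefinite when $M\ge2ckN^2\kappa$. The same holds for the other player, so the formulas define a pair of fair measurements. ∎

It remains to exclude unfair equilibria. For this we compare what a player can gain by being unfair with what the opponent can then win from her.

**Definition 5.3.** The *leakage* of $A$ is
$$\ell(A)=\max_E\sum_r\langle NA[r]-I,\;E_r\rangle,$$
where $E$ ranges over measurements with values in the roles. The *distance* between two families of matrices is
$$\delta(A,A')=\sum_s\|D(A_s-A'_s)D\|_1 .$$
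Because $\|R_s\|\le c$, and likewise for $h_2$ and with the players exchanged, replacing one measurement by another at distance $\delta$ changes each base payoff by at most $c\delta$.

**Lemma 5.4.** *We have $\ell(A)\ge0$, with equality only if $A$ is fair. For finite $M$, there is a fair $A'$ with*
$$\delta(A,A')\le\min\Big\{4\sqrt{\ell(A)},\;\,2m\kappa\,\ell(A)\Big\}.$$

The proof is in the appendix.

**Discussion 5.5.** Let $(A,B)$ be any equilibrium of $\mathbf G^\flat_M(\xi)$, with $M$ finite. Choose $A'$ and $B'$ by Lemma 5.4, at distances $\delta_A$ and $\delta_B$.

Let $C$ be any fair measurement, and let $E$ attain $\ell(B)$. Player One can use the plays of $C$ together with the bets $E_r/N$. This measurement is fair, so Player Two's bets win nothing from her on average. Her own bets earn $M\ell(B)/N^2$. Since she does not gain by this deviation,
$$h_1(C,B)+M\ell(B)/N^2\le h_1(A,B)+M\Phi(A,B).\tag{5.5.1}$$

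Take $C=A'$, and argue in the same way for Player Two. We get
$$\frac{M\ell(B)}{N^2}\le c\delta_A+M\Phi(A,B),\qquad \frac{M\ell(A)}{N^2}\le c\delta_B-M\Phi(A,B).\tag{5.5.2}$$
Adding these,
$$M\big(\ell(A)+\ell(B)\big)\le cN^2(\delta_A+\delta_B).\tag{5.5.3}$$

**Proof of 4.3.** For (b), Lemma 5.4 bounds the right side of (5.5.3) by $2cmN^2\kappa\,(\ell(A)+\ell(B))$. The assumption on $M$ therefore forces $\ell(A)=\ell(B)=0$, so every equilibrium is fair. Since $m\ge k$, Proposition 5.2 supplies the bijection.

For (a), suppose $B$ is unfair. Player One can bet according to a measurement $E$ that attains $\ell(B)>0$. Her payoff tends to infinity with her stake, so she has no best reply. The same holds with the players exchanged. Thus every equilibrium is fair, and considering fair deviations shows that its behavior is an equilibrium.

Conversely, take an equilibrium of $\mathbf G(\xi)^\#$ and lift it by Proposition 5.2, using a large integer stake. Both measurements are fair, so a deviator's own bets are worth zero at every stake. The additional strategies of $\mathbf G^\flat_\infty$ therefore offer no gain. ∎

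**Proof of 4.4.** For (a), put $\delta=\delta_A+\delta_B$. By Lemma 5.4 and (5.5.3),
$$\delta^2\le32\big(\ell(A)+\ell(B)\big)\le32cN^2\delta/M .$$
Hence $3c\delta\le\varepsilon$.

By (5.5.2) we have $-c\delta_A\le M\Phi(A,B)\le c\delta_B$. So the payoffs of $(A,B)$ and $(A',B')$ differ by at most $2c\delta$. For every fair $C$, (5.5.1) gives
$$h_1(C,B')\le h_1(C,B)+c\delta_B\le h_1(A,B)+2c\delta_B\le h_1(A',B')+3c\delta .$$
The same holds for Player Two. Thus the behavior of $(A',B')$ is the required $\varepsilon$-equilibrium.

For (b), fix the plays according to the given equilibrium, and let $v$ be Player One's payoff in it. If Player Two uses bets $E_r/N$, an arbitrary measurement $C$ earns her
$$f(C,E)=h_1(C,B)-\frac M{N^2}\sum_r\langle NC[r]-I,E_r\rangle .$$
Fair measurements have base payoff at most $v$. Lemma 5.4 therefore gives
$$\min_Ef(C,E)\le v+4c\sqrt{\ell(C)}-\frac{M}{N^2}\,\ell(C)\le v+\frac{4c^2N^2}M .$$

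The function $f$ is affine in each variable, and both variables range over compact convex sets. By the minimax theorem, a single $E$ satisfies $f(C,E)\le v+4c^2N^2/M$ for all $C$. Choose Player One's bets in the same way. The resulting pair is fair, has the original payoffs, and is an $\varepsilon$-equilibrium. ∎

**Remark 5.6.** For this construction, the linear dependence on $\kappa$ in Theorem 4.3(b) cannot be improved. Take $n=1$ and $k=2$, with both payoffs equal to $1$ if the actions agree and $-1$ otherwise. Let $d=2$, and let both players measure $(I\pm\sigma)/2$, where
$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $R_{1,\pm}=\pm2\sigma$, and (3.6.1) holds with $Y_1=2\operatorname{diag}(\lambda_2/\lambda_1,\lambda_1/\lambda_2)$. So this is an equilibrium. Formula (5.2.1) requires $B_{0,0}=I/4-Y_1/(2M)$, which is positive semidefinite only if $M\ge4\kappa$.

## 6. Which Correlated Equilibria Are Quantum?

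Let $C_q(n,k)$ be the set of *quantum correlations*: the arrays $\langle A^x_a,B^y_b\rangle$ that arise from behavioral strategies in all environments. Slofstra ([S]) showed that such sets need not be closed. Dykema, Paulsen and Prakash ([DPP]) showed that $C_q(5,2)$ is not closed.

**Corollary 6.1.** *For all $n$ and $k$ there is a zero-sum game $\mathbf H$, with $nk+n+1$ strategies per player, such that $\mathrm{QE}(\mathbf H)$ is affinely isomorphic to $C_q(n,k)$. In particular, there is a $16\times16$ zero-sum game whose set of quantum equilibria is not closed.*

**Proof.** Let all payoffs in $\mathbf G$ be zero, and take $\mathbf H=\mathbf G^\flat_1$. Since $c=0$, Theorem 4.3(b) applies to every $\xi$. Every pair of behavioral strategies is an equilibrium, and (5.2.1) makes every betting operator equal to $I/N^2$.

The pair of plays $((x,a),(y,b))$ thus has probability $\langle A^x_a,B^y_b\rangle/N^2$. The probabilities of outcomes involving bets are affine functions of these numbers. ∎

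For the next corollary we need the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of [JNVWY], in the form with boundedly many questions due to Natarajan and Zhang ([NZ]; see also [MS], Theorem 3.2):

> There is a constant $n$ and an algorithm that converts a Turing machine into a win-or-lose game with $n$ independent uniform signals per player, with the following property. If the machine halts, some finite-dimensional quantum strategy wins with probability $1$. If it does not, every such strategy wins with probability at most $1/2$.

**Corollary 6.2.** *There is an absolute constant $\gamma>0$ such that no algorithm, given a bimatrix game with rational payoffs in $[-1,1]$, distinguishes between these two cases:*

*i) some quantum equilibrium pays each player $0$;*

*ii) every quantum equilibrium pays each player at most $-\gamma$.*

**Proof.** Given a machine, let $\mathbf G$ be the game just described, with both payoffs $0$ for a win and $-1$ for a loss. Then $c\le N^2/n^2\le4$. Take $M=6144N^2$, so that $\varepsilon\le1/4$ in Theorem 4.4.

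If the machine halts, use a perfect strategy for the plays and set all betting operators equal to $I/N^2$. Both players earn $0$. By (5.1.1), a deviation earns only its base payoff, which is at most $0$. So this is an equilibrium of $\mathbf G^\flat_M(\xi)$.

If the machine does not halt, Theorem 4.4(a) shows that every equilibrium in every environment pays each player at most $-1/2+1/4$.

Now divide the payoffs by $M$, and take $\gamma=1/(4M)$. ∎

The corresponding problem for correlated equilibria is a linear program.

In the smallest games the situation is entirely different. A pure state of any dimension sustains nothing that a public lottery could not.

**Theorem 6.3.** *For every two-by-two game $\mathbf H$, we have $\mathrm{QE}(\mathbf H)=\mathrm{NH}(\mathbf H)$.*

**Proof.** Suppose first that one player, say Player One, has a strategy that is a best reply to both opposing strategies. In a correlated equilibrium she does not gain by always switching to it. So her recommended strategy is almost surely a best reply to Player Two's actual strategy. Conditioning on his strategy therefore yields a Nash equilibrium. Thus $\mathrm{CE}=\mathrm{NH}$, and Observation 3.4 finishes this case.

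Otherwise there is a completely mixed equilibrium, in which the players use their first strategies with probabilities $u,v\in(0,1)$. Let $(A,I-A)$ and $(B,I-B)$ be an equilibrium of $\mathbf H(\xi)$, and put
$$X=A-uI,\qquad Z=B-vI.$$
There are nonzero constants $\alpha,\beta$, determined by $\mathbf H$, such that $A$ maximizes $\alpha\operatorname{tr}(A\,DZD)$ and $B$ maximizes $\beta\operatorname{tr}(B\,DXD)$ among matrices between $0$ and $I$. Relabeling Player Two's strategies reverses both signs, so we may assume $\alpha>0$.

Optimality means that $A$ is the identity on the positive spectral subspace of $DZD$ and zero on the negative one. In particular $A$ commutes with $DZD$. The analogous statements hold for $B$ and $\beta DXD$. Hence
$$T=X\cdot DZD\qquad\text{and}\qquad S=DXD\cdot Z$$
are Hermitian, and
$$T\ge0,\qquad \beta S\ge0,\qquad \ker T=\ker DZD,\qquad \ker S=\ker DXD .$$

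**Claim 1:** $S=T$, and this matrix commutes with $A$, $B$ and $D$.

By definition $DT=SD$. Taking adjoints gives $TD=DS$, so $D^2T=DSD=TD^2$. Since $D$ is positive definite, $T$ commutes with $D$, and then $S=T$. Finally, $A$ commutes with $T$ and $B$ commutes with $S$. This proves the claim.

The outcome distribution is therefore a sum of nonnegative arrays $(p_{st})$, one from each eigenspace of $T$.

**Claim 2:** Each of these arrays is a nonnegative combination of Nash equilibria.

On $\ker T$ we have $X=Z=0$, so the array is a multiple of the completely mixed equilibrium.

Now restrict all matrices to an eigenspace with eigenvalue $\tau>0$. Its existence forces $\beta>0$, so $(1,1)$ and $(2,2)$ are pure equilibria. On this eigenspace $DZD$ and $DXD$ are invertible, and $A$ and $B$ are their respective positive spectral projections.

The number of positive eigenvalues of $Z=B-vI$ is the rank of $B$. By Sylvester's law of inertia, $DZD$ has the same number. So $A$ and $B$ have a common rank $\rho$.

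We also have $DZD=\tau X^{-1}$ and $DXD=\tau Z^{-1}$. Take the trace of the first identity against $A$, of the second against $B$, and of the first against $I-A$:
$$\begin{aligned}(1-v)p_{11}-v\,p_{12}&=\tau\rho/(1-u),\\ (1-u)p_{11}-u\,p_{21}&=\tau\rho/(1-v),\\ (1-v)p_{21}-v\,p_{22}&\le0 .\end{aligned}$$
The first two lines give $(1-u)v\,p_{12}=u(1-v)\,p_{21}$. So for some $w\ge0$,
$$p_{12}=w\,u(1-v),\qquad p_{21}=w\,(1-u)v .$$
The first line now gives $p_{11}\ge wuv$, and the third gives $p_{22}\ge w(1-u)(1-v)$. Thus the array is $w$ times the mixed equilibrium plus nonnegative multiples of the two pure ones. This proves Claim 2, and with Observation 3.4 the theorem. ∎

**Proposition 6.4.** *Suppose $\mathbf H$ is a finite two-player game in which Player One has two strategies, and $\xi$ is maximally entangled. Then the outcome distribution of every equilibrium of $\mathbf H(\xi)$ lies in $\mathrm{NH}(\mathbf H)$.*

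**Proof.** Here $\langle X,Z\rangle=\operatorname{tr}(XZ)/d$. Let $A_1=\sum_uu\,\Pi_u$ be the spectral decomposition of Player One's first operator, and put $q_u(t)=\operatorname{tr}(\Pi_uB_t)/\operatorname{tr}\Pi_u$. The outcome distribution is
$$\sum_u\frac{\operatorname{tr}\Pi_u}{d}\;(u,1-u)\otimes q_u .$$

Player One can change the first factor in any one term by changing the coefficient of $\Pi_u$. Player Two can change the second factor in any one term by using a measurement of the form $\sum_uq'_u(t)\Pi_u$. Neither gains by doing so. Hence each $(u,1-u)\otimes q_u$ is a Nash equilibrium. ∎

**Remark 6.5.** Examples 8.1 and 8.2 show that Theorem 6.3 fails for two-by-three games and that Proposition 6.4 fails for three-by-three games. Duplicating strategies extends these failures to all larger sizes.

## 7. Mixed States and Third Players.

Our environments are pure states, as in [DL] and [D]. Theorem 4.3 has no analogue for mixed states, whatever construction one tries.

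**Proposition 7.1.** *No two-player game of complete information has the same equilibrium payoffs as the cats-and-dogs game in every finite-dimensional mixed state.*

**Proof.** With a maximally entangled pair of coins, such a game would have an equilibrium paying $\cos^2(\pi/8)$. Its outcome distribution $p$ is a correlated equilibrium. So $p$ is also sustained by the state
$$\sum_{s,t}p(s,t)\,|s\rangle\langle s|\otimes|t\rangle\langle t| .$$
But this state is only a classical correlating device, and with it cats-and-dogs pays at most $3/4$. ∎

The results of Section 6 are also special to two players. For more players, an environment is a unit vector in a tensor product with one finite-dimensional factor per player, and $\mathrm{QE}$ is defined as before.

**Theorem 7.2.** *If $\mathbf H$ is a finite game of complete information with at least three players, then $\mathrm{QE}(\mathbf H)=\mathrm{CE}(\mathbf H)$.*

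**Proof.** The inclusion $\mathrm{QE}\subseteq\mathrm{CE}$ holds as in 3.4. For the converse, we divide the mediator's record among three players, using the secret sharing code of Cleve, Gottesman and Lo ([CGL]).

Let $p$ be a correlated equilibrium. Choose a large odd $q$, and label the strategy profiles $s$ by distinct residues $\hat s$ modulo $q$. Put
$$\phi_s=\frac1{\sqrt q}\sum_{z\bmod q}|z\rangle|z+\hat s\rangle|z+2\hat s\rangle,\qquad \xi=\sum_s\sqrt{p(s)}\;\Big(\bigotimes_i|s_i\rangle\Big)\otimes\phi_s .$$
Player $i$ holds the register $|s_i\rangle$, and the first three players each hold one register of $\phi_s$. Everyone is to measure $s_i$ and play it. This produces the distribution $p$.

Any two of $z$, $z+\hat s$, $z+2\hat s$ determine both $z$ and $\hat s$. So the partial trace of $|\phi_s\rangle\langle\phi_{s'}|$ over any two registers is $I/q$ if $s=s'$, and zero otherwise.

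It follows that when the other players obtain $s_{-i}$, Player $i$ is left with the unnormalized state
$$\sum_{s_i}p(s_i,s_{-i})\,|s_i\rangle\langle s_i|,$$
tensored with $I/q$ if $i\le3$. Any measurement he makes is therefore equivalent to applying a random function to $s_i$. Since $p$ is a correlated equilibrium, this does not benefit him. ∎

## 8. Examples.

**Example 8.1: Guess or Pass.** Player One chooses $+$ or $-$. Player Two guesses $+$, guesses $-$, or passes. A correct guess pays both players $1$. A wrong guess pays Player One $0$ and Player Two $-3$. A pass pays both $0$.

In a Nash equilibrium there are no wrong guesses. Indeed, if Player Two sometimes guesses $-$, then Player One chooses $-$ with probability at least $3/4$. He then never guesses $+$, so she strictly prefers $-$. The other sign is symmetric.

Now take $D=\operatorname{diag}(4,1)/\sqrt{17}$, with $\sigma$ as in 5.6, and
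$$A_\pm=\frac{I\pm\sigma}2,\qquad B_\pm=\frac18\begin{pmatrix}1&\pm2\\ \pm2&4\end{pmatrix},\qquad B_{\rm pass}=\begin{pmatrix}3/4&0\\0&0\end{pmatrix}.$$
Player One is optimizing, because $D(B_+-B_-)D$ is a positive multiple of $\sigma$.

Player Two faces the operators $R_\pm=-I\pm2\sigma$ and $R_{\rm pass}=0$. Take $Y=\operatorname{diag}(0,3)$. Then $YDB_{\rm pass}=0$, and
$$Y-R_\pm=\begin{pmatrix}1&\mp2\\ \mp2&4\end{pmatrix}$$
is positive semidefinite and annihilates $DB_\pm$. By Lemma 3.6 he is optimizing too.

Each of the two wrong guesses has probability $\langle A_\pm,B_\mp\rangle=1/68$. So this quantum equilibrium lies outside $\mathrm{NH}$. By Proposition 6.4, no maximally entangled state of any dimension sustains it. The restriction to maximally entangled pairs, about which Deckelbaum asks in [D, Section 5.2], therefore loses equilibria already in two-by-three games.

**Example 8.2: Three Directions.** Both players choose residues modulo $3$. If they choose $s$ and $t$, both receive $1$, $0$ or $-1$ according as $t-s$ is $0$, $1$ or $2$. Let $\pi_0$ and $\pi_{-1}$ be the probabilities of the payoffs $0$ and $-1$. We claim that every Nash equilibrium $(p,q)$ satisfies
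$$\pi_0\le4\pi_{-1}.\tag{8.2.1}$$

Row $s$ earns $q_s-q_{s-1}$, and column $t$ earns $p_t-p_{t+1}$. If either strategy is pure, the other matches it, and $\pi_0=0$. If either has full support, the other is uniform, and $\pi_0=\pi_{-1}$.

In the remaining case both supports have size two, and by rotation we may take the support of $p$ to be $\{0,1\}$. Column $2$ is then worse than column $1$, so $q$ has the same support. Indifference gives $p=(2/3,1/3,0)$ and $q=(1/3,2/3,0)$. Thus $\pi_0=4/9$ and $\pi_{-1}=1/9$, which proves the claim.

Now give the players one maximally entangled pair of coins. Put
$$\sigma(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad \theta_s=\frac{2\pi s}3+\frac\pi6,\qquad \varphi_t=\frac{2\pi t}3 .$$
The common payoff is $(2/\sqrt3)\cos(\theta_s-\varphi_t)$. Let $A_s=(I+\sigma(\theta_s))/3$ and $B_t=(I+\sigma(\varphi_t))/3$. The players face the operators $\sigma(\theta_s)/\sqrt3$ and $\sigma(\varphi_t)/\sqrt3$ respectively. So (3.6.1) holds for both with $Y=I/\sqrt3$, and we have an equilibrium.

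The outcome $(s,t)$ has probability $(1+\cos(\theta_s-\varphi_t))/9$. Hence $\pi_0=1/3$ and $\pi_{-1}=(2-\sqrt3)/6<1/12$. This violates (8.2.1), so the equilibrium lies outside $\mathrm{NH}$.

**Example 8.3: Airlines Without Demand Signals.** The pricing game of [DL, Example 9.2] has $n=k=2$. It is shown there to have a unique classical equilibrium, which pays each firm $15.25$. With one maximally entangled pair of coins it has an equilibrium paying each firm
$$\frac{3087+79\sqrt{79}}{112}\approx33.83 .$$
By Remark 3.3, this remains an equilibrium when all measurements are allowed.

Here $N=3$, $m=7$ and $c=135$. Take any $M>17010$, and apply Theorem 4.3(b) first with $d=1$ and then with the pair of coins. We find that $\mathbf G^\flat_M$ is a seven-by-seven game of complete information with a unique Nash equilibrium, which pays each firm $15.25$. Public lotteries are therefore of no use in it. Yet a single pair of entangled coins sustains an equilibrium that more than doubles both payoffs.

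## Appendix: Proof of Lemma 5.4.

Write $\ell=\ell(A)$. By Lemma 3.6 there is a Hermitian $W$ with
$$NA[r]\le I+W\ \text{ for all }r,\qquad \operatorname{tr}(DWD)=\ell .$$
Averaging over $r$ shows that $W\ge0$, so $\ell\ge0$. If $\ell=0$, then $W=0$ and $A[r]\le I/N$ for every $r$. Since the $A[r]$ sum to $I$, the measurement is then fair.

We construct $A'$ in two steps. First, for each role $r$, add the positive semidefinite matrix $(I+W)/N-A[r]$ to one of the operators of that role. Call the resulting family $\widehat A$. The additions sum to $W$, so
$$\delta(A,\widehat A)=\ell .\tag{A.1}$$

Second, put $J=(I+W)^{1/2}-I$. Then $J\ge0$ and $W=2J+J^2$. Define
$$A'_s=(I+J)^{-1}\widehat A_s(I+J)^{-1}.$$
Since $\widehat A[r]=(I+W)/N$, the family $A'$ is a fair measurement. Moreover
$$\widehat A_s-A'_s=JA'_sJ+A'_sJ+JA'_s .\tag{A.2}$$

The first term on the right is positive semidefinite, and
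$$\sum_s\|DJA'_sJD\|_1=\operatorname{tr}(DJ^2D)\le\ell .\tag{A.3}$$

The other two terms are adjoint to each other, so each contributes
$$L=\sum_s\|DA'_sJD\|_1 .$$
We bound $L$ in two ways. By the Cauchy–Schwarz inequality and (A.3),
$$L\le\sum_s\|D(A'_s)^{1/2}\|_2\,\|(A'_s)^{1/2}JD\|_2\le\big(\operatorname{tr}D^2\big)^{1/2}\big(\operatorname{tr}DJ^2D\big)^{1/2}\le\sqrt\ell .$$
Alternatively, the identity $JD=(2I+J)^{-1}D^{-1}(DWD)$ gives $\|JD\|_1\le\ell/(2\lambda_{\min})$. Since $\|DA'_s\|\le\lambda_{\max}$, we get $L\le m\kappa\ell/2$.

Combining these bounds with (A.1)–(A.3),
$$\delta(A,A')\le2\ell+\min\{2\sqrt\ell,\;m\kappa\ell\}.$$
This is at most $2m\kappa\ell$, because $m\kappa\ge2$. It is at most $4\sqrt\ell$ when $\ell\le1$. When $\ell>1$, the bound $4\sqrt\ell$ holds because any two measurements are at distance at most $2$. ∎
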